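# On the Price of Honesty in the Market for (Mis)information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hebbar and Langbort showed that a sender who wants its audience to be accurate may still misreport the news when that audience is motivated by social identity. We ask how far this misinformation can be removed. Call a sender *honest* if its message always reveals the true state, whatever it discloses about the identity of the person concerned. For a sender who commits to one public signal, we determine exactly how much accuracy honesty can cost.

In the original two-group model, when all receivers rank their in-group and out-group concerns in the same order, it costs nothing: one extra message removes all misreporting. Without that assumption, there is an audience of $N$ receivers whose average accuracy is at most $1/2+1/N$ under every honest sender, although a dishonest sender gives each of them accuracy $3/4$. The limiting gap of $1/4$ is the largest possible. For any finite state space, the worst-case cost over all finite sets of identities and all additive identity utilities is the value of an explicit convex program. When the state is independent of identity, this value is $(1-1/k)^2$ for $k$ equally likely states, and $2p(1-p)/(1+2\sqrt{p(1-p)})$ for a binary state with prior $p$. The upper bound holds for each receiver separately, through a procedure that needs no knowledge of the audience.

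## I. INTRODUCTION

According to Social Identity Theory [2], people derive status from how their own group compares with others. Believing a piece of news can therefore carry a cost unrelated to its truth, and this cost is thought to sustain belief in misinformation [3].

Hebbar and Langbort [1] turned this idea into a game. A news agency reports on a politician, who may be corrupt and who belongs to one of two parties. Readers value accuracy, but dislike believing ill of their own party or well of the other. The agency has two messages, must be believed by readers of both parties, and otherwise maximizes their accuracy. In equilibrium this well-meaning agency may accuse innocent politicians.

That finding leaves open whether the misreporting is necessary. An agency could always state the truth, and accommodate its readers only by choosing what to say about the politician's affiliation. We call the accuracy lost under this restriction the *price of honesty*. We show that it is zero under the assumptions of [1], and that its worst-case value is exactly $1/4$ once their assumption on the ordering of identity concerns is dropped. Our main theorem gives the worst-case value for any finite number of states, any prior, and any prescribed range of dependence between state and identity.

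Our setting is one of Bayesian persuasion [4]. Lipnowski and Mathevet [5] showed that a benevolent sender may withhold information from an audience with psychological preferences. Rayo and Segal [6] showed that a sender facing a uniformly distributed threshold gains by pooling oppositely ordered two-dimensional states. The dishonest sender in our Theorem 3.2 uses their pooling. Lying has also been studied when lies are detected at random [7], and when they are costly and the agents are boundedly rational [8].

Closest in form are worst-case comparisons between restricted and unrestricted persuasion. These cover public signals [9], ignorance of the receiver's utility [10], explainable signals [11], and signals that treat independent coordinates separately [12]. Our restriction is different: one coordinate must be revealed, while the signal about the other may depend on both. We know of no earlier worst-case bound for it. Our lower bound uses two standard tools, the separation argument behind persuasion duality [13] and the representation of proportional choice by independent random utilities [14].

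Section II sets out the model. Section III treats the two-group game of [1]. Section IV states the main theorem and evaluates it in closed form in several cases. Section V gives the procedure that makes a sender honest. Proofs are in the Appendix.

## II. OUR MODEL

A *source* is a random pair $(X,\theta)$. The state $X$ lies in a finite set $K$ with $k\ge2$ elements. The type $\theta$ lies in a finite set $\Theta$, and every type has positive probability. We write $p^\theta\in\Delta(K)$ for the law of $X$ given $\theta$.

The sender commits to an *outlet*, that is, a channel from $(X,\theta)$ to a finite set of messages. We denote both the outlet and its message by $Y$. Every receiver knows the law of the source and the channel, and observes only $Y$.

An outlet is *honest* if $X$ is almost surely a function of $Y$. Equivalently, each message can be given a headline that names a state and is never false. Honesty thus excludes both misreporting and concealing the state. It places no restriction on what is disclosed about $\theta$.

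### A. Receiver Utility

A receiver is a pair $R=(\lambda,b)$ with $\lambda\ge0$ and $b:K\times\Theta\to\mathbb R$. Her utility from the estimate $\hat x$ is
$$
\lambda\,\mathbf 1\{\hat x=X\}+b(\hat x,\theta).
$$
She maximizes its expectation given $Y$. Among her best responses she picks one that is most likely to be correct. Her *accuracy* is $\mathrm{Acc}_R(Y)=\mathbf P(\hat X=X)$.

The *two-group model* of [1] is the following special case. The state $X\in\{0,1\}$ and the type $\theta\in\{A,B\}$ are independent and uniform, and $X=1$ means that the politician is corrupt. A receiver of type $A$ has nonnegative parameters $\lambda_a,\lambda_s,\Delta_I,\Delta_O$, with
$$
\lambda=\lambda_a,\quad b(1,A)=-\lambda_s\Delta_I,\quad b(0,B)=-\lambda_s\Delta_O,\quad b(0,A)=b(1,B)=0 .
$$
For a receiver of type $B$, the roles of $A$ and $B$ are exchanged.

### B. Sender Utility

An *audience* $\mathcal A$ is a probability distribution over receivers. The sender maximizes the average accuracy $\mathrm{Acc}_{\mathcal A}(Y)$. Unlike [1], we do not limit the sender to two messages or require every message to be believed. A receiver who rejects a true report simply counts as wrong.

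Fix a nonempty compact set $\mathcal P\subseteq\Delta(K)$, and call a source *admissible* if $p^\theta\in\mathcal P$ for all $\theta$. Taking $\mathcal P=\{p\}$ says that $X$ has law $p$ and is independent of $\theta$. Larger sets allow some groups to be more corrupt than others. The *price of honesty* is
$$
\mathrm{PoH}(\mathcal P)=\sup\Big(\sup_{Y}\mathrm{Acc}_{\mathcal A}(Y)-\sup_{Y\text{ honest}}\mathrm{Acc}_{\mathcal A}(Y)\Big),
$$
where the outer supremum is over all finite $\Theta$, all admissible sources and all audiences.

## III. GAME WITH TWO IDENTITIES

### A. Honesty in the Restricted Game

Assumption 3.1 of [1] requires $\Delta_O\ge\Delta_I$ for all receivers. Under it, honesty is free.

**Proposition 3.1.** *In the two-group model, for every outlet $Y$ with $n$ messages there is an honest outlet $Y^\circ$ with at most $n+1$ messages such that*
$$\mathrm{Acc}_R(Y^\circ)\ge\mathrm{Acc}_R(Y)$$
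*for every receiver $R$, of either type, with $\Delta_O\ge\Delta_I$. The same holds, with a different $Y^\circ$, for the receivers with $\Delta_O\le\Delta_I$.*

The false accusations in the equilibrium of [1] can therefore be removed by adding a third message, at no loss of accuracy to anyone.

The third message can also bring a strict gain. Suppose the agency reports the state and names the party exactly when $X=0$. A receiver with $\Delta_O\ge\Delta_I$ is then right whenever $X=1$, and whenever the politician is from her own party. Her accuracy is at least $3/4$, whereas the equilibrium accuracy in [1, Corollary 3.3] can be $1/2$.

### B. Lifting the Restriction

Now let the readers share a party but differ in how they rank the two concerns.

**Theorem 3.2.** *In the two-group model, let $\mathcal A_N$ be uniform over $N$ receivers of type $A$, the $i$-th having*
$$
\lambda_s=1,\qquad \lambda_a=\frac1{2N},\qquad \Delta_O=\frac{i-1/2}{N},\qquad \Delta_I=1-\Delta_O .
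$$
*Every honest outlet has average accuracy at most $\frac12+\frac1N$. The outlet that reveals $(X,\theta)$ when it is $(0,A)$ or $(1,B)$, and otherwise sends a single third message, gives every receiver accuracy $\frac34$.*

For large $N$, an honest agency can do essentially no better than letting these readers toss a coin. The same gap can arise with one receiver and two believed messages, if her party is a small minority.

**Example 3.1.** Keep $X$ uniform and independent of $\theta$, but let $\mathbf P(\theta=A)=\eta\in(0,1)$. Put $r=2\eta/(1+\eta)$. Take a receiver of type $A$ with $\lambda_a=0$, $\lambda_s=1$, $\Delta_O=r$ and $\Delta_I=1-r$. The estimate $0$ is a best response exactly when $\mathbf P(\theta=A\mid Y)\ge r$.

Consider an outlet that reports truthfully, except that it clears every politician of party $A$. Both its messages are believed, so its accuracy is $1-\eta/2$. Under an honest outlet, Markov's inequality shows that she accepts innocence with probability at most $\eta/r$ given $X=0$. Her accuracy is then at most $3/4+\eta/4$. Lying in a vanishing fraction of reports thus gains almost $1/4$.

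## IV. ANALYTICAL RESULTS

Let $\rho_x=\min_{p\in\mathcal P}p_x$, so that $\sum_x\rho_x\le1$. Call an array $(w_{xc})_{x\ne c}$, indexed by states, *feasible* if
$$
w_{xc}\ge1-\rho_x, \tag{1a}
$$
$$
\sqrt{w_{xj}}+\sqrt{w_{jx}}\ge\sqrt2, \tag{1b}
$$
$$
\sqrt{w_{xc}+\rho_j}+\sqrt{w_{jx}}\ge\sqrt2, \tag{1c}
$$
where the indices in each line range over distinct states. Define
$$
\Gamma(\mathcal P)=\min_{w\text{ feasible}}\ \max_{p\in\mathcal P,\ c\in K}\ \sum_{x\ne c}p_xw_{xc}. \tag{2}
$$
This is a convex program in $k(k-1)$ variables. The minimum is attained, since capping the entries at $2$ preserves feasibility.

**Theorem 4.1.** *For every nonempty compact $\mathcal P\subseteq\Delta(K)$, we have $\mathrm{PoH}(\mathcal P)=\Gamma(\mathcal P)$. More precisely:*

*(i) For every admissible source and every outlet $Y$, there is one honest outlet $Y^\circ$ such that*
$$\mathrm{Acc}_R(Y^\circ)\ge\mathrm{Acc}_R(Y)-\Gamma(\mathcal P)\quad\text{for all receivers }R.$$

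*(ii) For every $\varepsilon>0$ there are an admissible source, an audience whose members have $\lambda>0$, and an outlet whose average accuracy exceeds that of every honest outlet by at least $\Gamma(\mathcal P)-\varepsilon$.*

The bound in (i) does not depend on the number of identities or on how strongly they are felt. The examples in (ii) may use more than two types and general functions $b$. For an independent binary state, two types and the utilities of [1] suffice.

**Corollary 4.2.** *Let $K=\{0,1\}$ and $\mathcal P=\{p:l\le p_1\le h\}$, where $0\le l\le h\le1$, $h>0$ and $l<1$. Then*
$$
\mathrm{PoH}(\mathcal P)=h(1-l)\,\max\Big\{1,\ \frac{2}{(\sqrt h+\sqrt{1-l})^2}\Big\}.
$$
*In particular, if $X$ is independent of $\theta$ and $\mathbf P(X=1)=p\in(0,1)$, the price is*
$$
\frac{2p(1-p)}{1+2\sqrt{p(1-p)}}\ \le\ \frac14 . \tag{3}
$$
*The value (3) is approached by the audiences $\mathcal A_N$, with two types of suitable probabilities.*

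Hence the limiting gap in Theorem 3.2 is optimal. For a binary state independent of identity, no choice of groups or of identity utilities gives a larger one. More states, or dependence, can do so.

**Corollary 4.3.**

*(i) If $\max_xp_x\le1/2$, then*
$$\mathrm{PoH}(\{p\})=1-\sum_xp_x^2-p_{\min}(1-p_{\min}).$$
*For $k$ equally likely states this equals $(1-1/k)^2$.*

*(ii) If $\mathcal P=\{p:p_x\ge r\text{ for all }x\}$ with $0\le r\le1/k$, then $\mathrm{PoH}(\mathcal P)=(1-r)^2$.*

The price tends to $1$ as $k\to\infty$ in (i), and as $r\to0$ in (ii). In these limits there are audiences that are almost always wrong under every honest outlet, and almost always right under some dishonest one.

## V. MAKING AN OUTLET HONEST

### A. The Procedure

Suppose a message $y$ leads a receiver to the estimate $x$. She will still choose $x$ if she learns that $X=x$ and keeps the same belief about $\theta$. An honest sender can therefore try to reproduce, in state $x$, the belief about $\theta$ that $y$ would have produced. It remains to decide how often to do so.

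For $q\in\Delta(K)$ put
$$M(q)=\max_x\,(q_x-\rho_x)\ \ge 0.$$
Given an outlet $Y$, let $q(y)$ be the law of $X$ given $Y=y$, and define
$$
t_x(y)=\big(q_x(y)-M(q(y))\big)^+ .
$$
Then $0\le t_x(y)\le\rho_x\le p^\theta_x$ for every $\theta$, so the following procedure is well defined.

> **Algorithm 1** (honest version $Y^\circ$ of an outlet $Y$)
>
> *Input:* the realized source $(x,\theta)$.
>
> 1. Draw $y$ from the law of $Y$ given $\theta$ alone, using fresh randomness.
> 2. With probability $t_x(y)/p_x^\theta$, send $(x,y)$.
> 3. Otherwise, send $(x,\theta)$.

Messages from steps 2 and 3 carry distinct labels. The procedure uses no receiver parameters, so none have to be estimated.

**Example 5.1.** In the two-group model, the probability in step 2 is $\min\{1,(4q_x(y)-1)^+\}$. The agency always prints the true verdict. It attaches the simulated message if that message gave the verdict probability at least $1/2$. It names the party instead if that probability was at most $1/4$, and it randomizes in between.

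### B. Bounding the Loss

For a law $\nu$ of a pair $(X,C)\in K\times K$, with $X$-marginal $q$, define
$$
\Phi(\nu)=\mathbf E_\nu\max\{q_C,M(q)\}-\mathbf P_\nu(X=C).
$$
The variable $C$ stands for the estimate that a receiver would like to be true.

**Proposition 5.1.** *Let $R=(\lambda,b)$ be any receiver, and choose $C(\theta)\in\arg\max_cb(c,\theta)$. Let $\nu_y$ be the law of $(X,C(\theta))$ given $Y=y$. Then*
$$
\mathrm{Acc}_R(Y)-\mathrm{Acc}_R(Y^\circ)\le\sum_y\mathbf P(Y=y)\,\Phi(\nu_y).
$$

The constraints (1) describe the linear upper bounds on $\Phi$. Write $\langle w,\nu\rangle=\sum_{x,c}w_{xc}\,\nu(x,c)$.

**Lemma 5.2.** *A real $K\times K$ matrix $w$ satisfies $\Phi(\nu)\le\langle w,\nu\rangle$ for all $\nu$ if and only if its diagonal is nonnegative and its off-diagonal part is feasible.*

The "if" direction gives Theorem 4.1(i). The "only if" direction leads to the matching examples in Theorem 4.1(ii).

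## VI. CONCLUSIONS AND FUTURE WORKS

The misinformation in the equilibrium of [1] disappears once the agency has a third message. That conclusion depends on the audience. When readers rank their identity concerns differently, honesty can cost up to a quarter in accuracy in the same model. Program (2) gives the exact worst-case cost in general, and Algorithm 1 meets it without knowing the audience.

These results assume commitment, and receivers who learn about $\theta$ only from the sender. It would be useful to know how the price changes when readers have private information about affiliation, or can choose among competing agencies. We have also not determined the fewest types needed to approach $\Gamma(\mathcal P)$ in general.

## APPENDIX: PROOFS

### A. Proof for Proposition 3.1

Write $\alpha=\lambda_s\Delta_I$ and $\beta=\lambda_s\Delta_O$, and suppose $\beta\ge\alpha$. For a message $y$ put
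$$
u_\theta=\mathbf P(X=0,\theta,y),\qquad d_\theta=\mathbf P(X=1,\theta,y),\qquad V_y=u_A+u_B-d_A-d_B .
$$
A receiver's accuracy is $\frac12$ plus the sum of $V_y$ over the messages at which she estimates $0$. For type $A$, the estimate $0$ is a best response exactly when
$$
L_A:=\lambda V_y+\alpha(u_A+d_A)-\beta(u_B+d_B)\ge0 .
$$
Define $L_B$ symmetrically.

Fix $y$ with $V_y>0$ and set $(e_A,e_B)=(u_A-d_B,\ u_B-d_A)$. These numbers sum to $V_y$, and
$$
L'_A:=\lambda V_y+\alpha e_A-\beta e_B=L_A+(\beta-\alpha)(d_A+d_B)\ge L_A .
$$
Likewise $L'_B\ge L_B$. If $e_A<0$, replace $(e_A,e_B)$ by $(0,V_y)$. This does not decrease $L'_A$, and it makes $L'_B=(\lambda+\alpha)V_y\ge0$. Proceed symmetrically if $e_B<0$.

In all cases $0\le e_\theta\le u_\theta$ and $e_A+e_B=V_y$. For either type, $L\ge0$ implies $L'\ge0$. The numbers $e_\theta$ do not depend on the receiver.

Define $Y^\circ$ as follows. When $X=1$, send one fixed message. When $X=0$, send $(0,y)$, for each $y$ with $V_y>0$, so that its joint probability with type $\theta$ is $e_\theta$. This is possible because $e_\theta\le u_\theta$. Use one further message for what remains of the event $X=0$. Since $\sum_yV_y=0$, at most $n-1$ messages have $V_y>0$, so $Y^\circ$ has at most $n+1$ messages.

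At the message sent when $X=1$, the value of $L$ is $-\lambda/2+(\alpha-\beta)/4\le0$, so the receiver is right. If she estimated $0$ at a message $y$ with $V_y>0$, then $L'\ge0$. She is therefore right at $(0,y)$, which has probability $V_y$. Hence her accuracy has not decreased.

Exchanging both the state labels and the source's type labels exchanges $\alpha$ and $\beta$. This gives the second statement. ∎

### B. Proof for Theorem 3.2

Let $s_i=(i-\frac12)/N$. Consider a message of any outlet, with $\mu=\mathbf P(\theta=A\mid Y)$. Receiver $i$ gains
$$(1-s_i)\mu-s_i(1-\mu)=\mu-s_i$$
in identity utility by estimating $0$ instead of $1$. So she estimates $0$ only if $s_i\le\mu+\frac1{2N}$, and estimates $1$ only if $1-s_i\le1-\mu+\frac1{2N}$.

For $s\ge0$, at most $Ns+\frac12$ of the numbers $s_i$ are at most $s$. The same holds for the numbers $1-s_i$. Thus the shares $f_0,f_1$ of the audience choosing $0$ and $1$ satisfy
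$$
f_0\le\mu+\tfrac1N,\qquad f_1\le1-\mu+\tfrac1N . \tag{4}
$$
For an honest outlet, $X$ is a function of $Y$, so $\mathbf E[\mu\mid X]=\mathbf P(\theta=A\mid X)=\frac12$. Averaging (4) bounds the accuracy by $\frac12+\frac1N$.

Under the three-message outlet, accuracy and identity favor the same estimate at $(0,A)$ and at $(1,B)$, so everyone is right there. At the third message, either estimate is right with probability $\frac12$. The accuracy is $\frac12+\frac14$. ∎

### C. Proof for Proposition 5.1

Under Algorithm 1, the joint probability of type $\theta$ and message $(x,y)$ is
$$t_x(y)\,\mathbf P(\theta,Y=y).$$
This also holds when $p^\theta_x=0$, since then $t_x(y)=0$. So $(x,y)$ induces the same belief about $\theta$ as $y$ does, and has probability $t_x(y)\mathbf P(Y=y)$. The message $(x,\theta)$ has probability
$$\mathbf P(X=x,\theta)-\sum_yt_x(y)\,\mathbf P(\theta,Y=y).$$

Let $a(y)$ be the receiver's estimate at $y$. At the message $(a(y),y)$, her expected identity utilities are unchanged. The accuracy term of $a(y)$ is now $\lambda$, and that of every other estimate is $0$. So $a(y)$ remains a best response, and she is right. She is also right at $(C(\theta),\theta)$.

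Write $C=C(\theta)$ and take expectations under the original outlet. We obtain
$$
\mathrm{Acc}_R(Y^\circ)\ge\mathbf E\,t_{a(Y)}(Y)+\mathbf P(X=C)-\mathbf E\,t_C(Y),
$$
while $\mathrm{Acc}_R(Y)=\mathbf E\,q_{a(Y)}(Y)$. For every message and all states $a,c$,
$$
q_a-t_a+t_c\le M(q)+t_c=\max\{q_c,M(q)\}.
$$
Subtracting the two accuracies gives the claim. ∎

### D. Proof for Lemma 5.2

*Necessity.* The point mass at $(x,x)$ has $\Phi=0$, so $w_{xx}\ge0$. The point mass at $(x,c)$ with $c\ne x$ has $\Phi\ge1-\rho_x$, which gives (1a).

Let $s\in(0,1)$. Placing mass $s$ at $(x,j)$ and $1-s$ at $(j,x)$ gives
$$
s\,w_{xj}+(1-s)\,w_{jx}\ge2s(1-s).
$$
Next place mass $s$ at $(x,c)$ and $1-s$ at $(j,x)$. Since $M(q)\ge1-s-\rho_j$,
$$
s\,(w_{xc}+\rho_j)+(1-s)\,w_{jx}\ge2s(1-s).
$$
Divide each inequality by $s(1-s)$ and use
$$\inf_{0<s<1}\Big(\frac{a}{1-s}+\frac{a'}{s}\Big)=(\sqrt a+\sqrt{a'})^2\qquad(a,a'\ge0).$$
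This gives (1b) and (1c).

*Sufficiency.* Let $\bar w$ agree with $w$ off the diagonal and equal $1$ on it. It suffices to prove
$$\mathbf E_\nu\max\{q_C,M(q)\}\le\langle\bar w,\nu\rangle.$$
For fixed $q$, both sides are linear in the conditional law of $C$ given $X$. We may therefore assume that $C=c(X)$ for a map $c:K\to K$.

Write $M=M(q)$ and choose $j$ with $M=q_j-\rho_j$. Call $x$ *redirected* if $q_{c(x)}<M$, and set
$$
(f(x),v_x)=\begin{cases}(j,\ \bar w_{x,c(x)}+\rho_j)&\text{if $x$ is redirected},\\ (c(x),\ \bar w_{x,c(x)})&\text{otherwise.}\end{cases}
$$
In both cases $\max\{q_{c(x)},M\}-\bar w_{x,c(x)}=q_{f(x)}-v_x$. We must therefore show
$$
\sum_xq_xq_{f(x)}\le\sum_xq_xv_x . \tag{5}
$$
We use three facts.

1. Always $v_x\ge1-\rho_x\ge0$. Hence $v_x+v_{x'}\ge1$ for $x\ne x'$.

2. If $f(x)=x$, then $v_x\ge1$. If $x$ is not redirected, then $v_x=\bar w_{xx}=1$. Otherwise $x=j$ and $v_x\ge(1-\rho_j)+\rho_j$.

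3. If $f$ exchanges two distinct states $x,x'$, then $\sqrt{v_x}+\sqrt{v_{x'}}\ge\sqrt2$. If neither is redirected, this is (1b). They cannot both be redirected, so suppose only $x$ is. Then $x'=j$ and $v_j=w_{jx}$. Also $c(x)\ne j$, because $q_j\ge M$. If $c(x)\ne x$, the claim is (1c). If $c(x)=x$, it follows from $\sqrt{1+\rho_j}+\sqrt{1-\rho_j}\ge\sqrt2$.

Since $\sum_xq_x=1$, the right side of (5) equals
$$
\sum_xq_x^2v_x+\sum_{\{x,x'\}}q_xq_{x'}(v_x+v_{x'}), \tag{6}
$$
where the second sum is over unordered pairs of distinct states. All terms are nonnegative. We match the left side of (5) against them.

- A fixed point $x$ of $f$ contributes $q_x^2$, which is at most $q_x^2v_x$ by fact 2.
- An exchanged pair contributes $2q_xq_{x'}$. By fact 3 and the inequality of arithmetic and geometric means,
$$
2q_xq_{x'}\le q_xq_{x'}\big(\sqrt{v_x}+\sqrt{v_{x'}}\big)^2\le q_x^2v_x+q_{x'}^2v_{x'}+q_xq_{x'}(v_x+v_{x'}).
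$$
- Any other $x$ contributes $q_xq_{f(x)}$. By fact 1, this is at most the term of (6) indexed by $\{x,f(x)\}$.

No term of (6) is used twice, so (5) holds. ∎

### E. Proof for Theorem 4.1

Write $\Gamma=\Gamma(\mathcal P)$.

**Part (i).** Take an optimal $w$ in (2) and give it a zero diagonal. By Proposition 5.1 and Lemma 5.2, the loss of any receiver under Algorithm 1 is at most
$$
\sum_y\mathbf P(Y=y)\langle w,\nu_y\rangle=\sum_\theta\mathbf P(\theta)\sum_{x\ne C(\theta)}p_x^\theta\,w_{x,C(\theta)}\le\Gamma .
$$

**Part (ii).** We first find a source and an outlet for which the average of $\Phi$ is at least $\Gamma$. We then add rare types, and an audience, that force this loss on every honest outlet.

*Step 1: a base source.* Let $\delta_c$ denote the point mass at $c$, and consider
$$
S=\mathrm{conv}\{(\nu,\Phi(\nu)):\nu\in\Delta(K\times K)\},\qquad
T=\mathrm{conv}\{p\otimes\delta_c:p\in\mathcal P,\ c\in K\}\times[\Gamma,\infty).
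$$
Both sets are convex. The set $S$ is compact because $\Phi$ is continuous, and $T$ is closed.

Suppose they are disjoint. Strict separation gives a matrix $U$ and scalars $\kappa,\gamma$ with
$$
\langle U,\nu\rangle+\kappa\,\Phi(\nu)<\gamma<\langle U,\bar\nu\rangle+\kappa s
$$
for all $\nu$ and all $(\bar\nu,s)\in T$. Letting $s\to\infty$ shows $\kappa\ge0$, and taking $\nu=\bar\nu$ shows $\kappa\ne0$. Scale so that $\kappa=1$, and put $w_{xc}=\gamma-U_{xc}$.

Then $\Phi(\nu)<\langle w,\nu\rangle$ for all $\nu$, and $\sum_xp_xw_{xc}<\Gamma$ for all $p\in\mathcal P$ and all $c$. By Lemma 5.2, $w$ has a nonnegative diagonal and a feasible off-diagonal part. As $\mathcal P$ is compact, its objective value in (2) is less than $\Gamma$, a contradiction.

So $S$ meets $T$. That is, there are finite convex combinations, with positive weights and $p^i\in\mathcal P$, such that
$$
\bar\nu:=\sum_y\tau_y\nu_y=\sum_i\sigma_i\,p^i\otimes\delta_{c_i},\qquad \sum_y\tau_y\Phi(\nu_y)\ge\Gamma . \tag{7}
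$$
The base source has type $i$ with probability $\sigma_i$. Given $i$, the state has law $p^i$, and we put $C=c_i$. Given $(X,C)=(x,c)$, the base outlet sends $y$ with probability $\tau_y\nu_y(x,c)/\bar\nu(x,c)$. Then $y$ has probability $\tau_y$, and $(X,C)$ has law $\nu_y$ given $y$.

Let $q(y)$ and $z(y)$ be the $X$-marginal and the $C$-marginal of $\nu_y$. Choose $j(y)$ attaining $M(q(y))$, and put
$$
D(y)=\{c:q_c(y)<M(q(y))\},\qquad m(y)=\sum_{c\in D(y)}z_c(y).
$$
Note that $j(y)\notin D(y)$. Let $F(y)\in\Delta(K)$ be obtained from $z(y)$ by moving all the mass on $D(y)$ to $j(y)$. Then
$$
\langle q(y),F(y)\rangle-\rho_{j(y)}m(y)=\sum_cz_c(y)\max\{q_c(y),M(q(y))\}.
$$
With (7), this gives
$$
\sum_y\tau_y\langle q(y),F(y)\rangle-\sum_y\tau_y\rho_{j(y)}m(y)-\mathbf P_{\bar\nu}(X=C)\ge\Gamma . \tag{8}
$$

*Step 2: rare types.* Fix $\eta\in(0,1)$ and multiply the probabilities of the base types by $1-\eta$. For each $y$, add a type $\theta_y$ of probability $\eta\tau_y$. Give it a state law in $\mathcal P$ under which $j(y)$ has probability $\rho_{j(y)}$. The new source is admissible. Extend the base outlet to an outlet $Y$ by always sending $y$ on type $\theta_y$.

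Assign each type a vector in $\mathbb R^K$ whose coordinates sum to $1$:
$$
g(i)=\delta_{c_i},\qquad g(\theta_y)=z(y)+\frac{F(y)-z(y)}{\eta}.
$$
Message $y$ still has probability $\tau_y$, and
$$
\mathbf E[g(\theta)\mid Y=y]=F(y),\qquad \mathbf P(X=x\mid Y=y)\ge(1-\eta)\,q_x(y). \tag{9}
$$

*Step 3: the audience.* Fix $\lambda>0$. Draw a receiver by taking independent exponential variables $(\xi_a)_{a\in K}$ of mean $1$ and setting
$$b(a,\theta)=g_a(\theta)/\xi_a .$$
Consider a message of any outlet, and let $v$ be the conditional mean of $g(\theta)$ at that message. We claim that the share $f_x$ of the audience choosing $x$ satisfies
$$
f_x\le v_x^++2\lambda . \tag{10}
$$

Put $Z=v_x/\xi_x$ and $Z'=\max_{a\ne x}v_a/\xi_a$. A receiver chooses $x$ only if $Z+\lambda\ge Z'$. Since $\sum_av_a=1$, some coordinate of $v$ is positive. For $v_a>0$, the variables $\xi_a/v_a$ are independent exponentials with rates $v_a$. Hence
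$$\mathbf P(Z\ge Z')=\frac{v_x^+}{\sum_av_a^+}\le v_x^+ .$$

Next, either $v_x\ge\frac12$ or $\sum_{a\ne x}v_a^+\ge\frac12$. So one of the independent variables $Z,Z'$ has the law of $s/\xi$, with $\xi$ a standard exponential and $s\ge\frac12$. Its density is at most $4e^{-2}/s<2$. Conditioning on the other variable gives $\mathbf P(0<Z'-Z\le\lambda)\le2\lambda$. This proves (10).

If $v$ is a probability vector, summing (10) over the other states also gives
$$
f_x\ge v_x-2k\lambda . \tag{11}
$$

*Step 4: comparison.* By (9) and (11),
$$
\mathrm{Acc}_{\mathcal A}(Y)\ge\sum_y\tau_y\langle q(y),F(y)\rangle-\eta-2k\lambda .
$$
Let $Y'$ be any honest outlet. Since $X$ is a function of $Y'$, (10) and Jensen's inequality give
$$
\mathrm{Acc}_{\mathcal A}(Y')\le\mathbf E\Big[\big(\mathbf E[g_X(\theta)\mid Y']\big)^+\Big]+2\lambda\le\mathbf E\big[g_X(\theta)^+\big]+2\lambda .
$$
The base types contribute $(1-\eta)\,\mathbf P_{\bar\nu}(X=C)$ to the last expectation. For the rare types,
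$$g_x(\theta_y)^+\le1+\mathbf 1\{x=j(y)\}\,m(y)/\eta .$$
Therefore
$$
\mathrm{Acc}_{\mathcal A}(Y')\le\mathbf P_{\bar\nu}(X=C)+\sum_y\tau_y\rho_{j(y)}m(y)+\eta+2\lambda .
$$
By (8), $Y$ exceeds $Y'$ in average accuracy by at least $\Gamma-2\eta-2(k+1)\lambda$. Taking $\eta$ and $\lambda$ small proves (ii). ∎

### F. Proofs for Corollaries 4.2 and 4.3

*Corollary 4.2.* Here $\rho_1=l$ and $\rho_0=1-h$, and (1c) is vacuous. The objective in (2) is $\max\{h\,w_{10},\,(1-l)\,w_{01}\}$. Increasing entries preserves feasibility, so $\Gamma\le V$ exactly when $w_{10}=V/h$ and $w_{01}=V/(1-l)$ are feasible. This means
$$
V\ge h(1-l)\qquad\text{and}\qquad\sqrt V\Big(\frac1{\sqrt h}+\frac1{\sqrt{1-l}}\Big)\ge\sqrt2 .
$$
The formula follows. Setting $l=h=p$ gives (3), which is increasing in $p(1-p)$ and equals $\frac14$ at $p=\frac12$.

For the last statement, let $\theta\in\{A,B\}$ be independent of $X$, with
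$$\mathbf P(\theta=B)=s:=\frac{\sqrt p}{\sqrt p+\sqrt{1-p}}.$$
Inequality (4) does not depend on the law of the source. It bounds the accuracy of every honest outlet by $H+1/N$, where $H=(1-p)(1-s)+ps$.

Under the three-message outlet of Theorem 3.2, the two revealing messages contribute $H$. The third pools mass $a=p(1-s)$ from $(1,A)$ with mass $a'=(1-p)s$ from $(0,B)$, so $\mu=a/(a+a')$. By (4), $f_0\ge\mu-1/N$ and $f_1\ge1-\mu-1/N$. This message therefore contributes at least
$$
a'\mu+a(1-\mu)-\frac1N=\frac{2aa'}{a+a'}-\frac1N=\frac{2p(1-p)}{(\sqrt p+\sqrt{1-p})^2}-\frac1N .
$$
The gap is at least the value (3) minus $2/N$. ∎

*Corollary 4.3.* In both parts $\rho_x\le\frac12$ for all $x$. The array $w_{xc}=1-\rho_x$ then has all entries at least $\frac12$, so it is feasible. It is optimal by (1a). Its value is $\max_c\sum_{x\ne c}p_x(1-p_x)$ in (i), and $(1-r)\max_{p,c}(1-p_c)$ in (ii). These equal the stated expressions. ∎
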